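# Neural Heat Death Takes Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

As weight decay vanishes, the Gibbs distribution of a deep ReLU network concentrates on the zero function. Portilheiro et al. (2026) discovered this effect and named it neural heat death. How long does unregularized Langevin dynamics take to get there? Their effective regularization $\lambda_{\rm eff}(t)\sim 1/2t$, which is provably accurate for diagonal networks, predicts a time at most exponential in the width $n$. We prove a doubly exponential lower bound. It holds from He initialization, at every depth and temperature, on any fixed set of non-parallel inputs. For linearly independent inputs, the network survives until time $\exp(2^{n-o(n)})$. After a polynomial transient and until then, its training outputs follow the Boltzmann law of the loss, with no entropic correction. The bound is sharp. On a single input, we prove that heat death does occur, at every depth and width and from every initialization, and that from He initialization it occurs at time $\exp(2^{n+o(n)})$.

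## 1 Introduction

A ReLU network is *dead* on a data set when its last hidden layer vanishes on every input. In a deep network the dead parameters contain an open cone, while the parameters that fit the data form a thin shell. Portilheiro et al. (2026) show that the cone wins at equilibrium, whatever its loss. How long must noisy training run before it wins in the dynamics?

For a loss $L$ and temperature $T>0$, the two objects to compare are unregularized Langevin dynamics and the regularized Gibbs distribution,
$$d\theta_t=-\nabla_\theta L(\theta_t)\,dt+\sqrt{2T}\,dB_t,\qquad P_{\lambda,T}(d\theta)\propto e^{-(L(\theta)+\lambda\|\theta\|^2/2)/T}\,d\theta. \tag{1}$$
Heat death is the statement that $P_{\lambda,T}(f=0)\to1$ as $\lambda\to0$. The proposed link to the dynamics is that the law $P_t$ of $\theta_t$ should track $P_{\lambda_{\rm eff}(t),T}$, where $\lambda_{\rm eff}(t)\sim1/2t$. Portilheiro et al. prove this for diagonal networks, with total variation error $O((\log t)^{-1/2})$. They leave ReLU networks open, but observe heat death in a simulation of width three.

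We show that the link fails for wide ReLU networks over a doubly exponential range of times. For a deep network of width $n$ on one input,
$$\text{the Gibbs prediction is dead by } t=3^n,\qquad\text{the dynamics dies at } t=\exp\big(2^{n+o(n)}\big).$$

The intuition is that the weights grow like $\sqrt t$, so the signs of the neurons are refreshed only about once each time $t$ doubles. Death requires all $n$ neurons in a layer to be off together, which takes about $2^n$ attempts.

The difficulty is that the loss is not a small perturbation of this picture. Its gradient is discontinuous and grows with time, and it is the reason the dead cone eventually captures the mass. We must show that it nevertheless does little to help the network find the cone.

We establish the following:

- a doubly exponential lower bound on the time at which the features first lose rank, with an explicit base determined by the inputs (Theorem 1);
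- the law of the outputs during this period, and the failure of *every* choice of effective regularization in parameter space (Theorem 1 and Corollary 1);
- on a single input and at every depth, a matching upper bound, and a proof that the long-time and zero-regularization limits of the output do commute (Theorem 2).

We know of no earlier bound on how the time to heat death under (1) depends on width.

## 2 Theoretical framework

**Networks and dynamics.** Fix a depth $D\ge2$, inputs $x_1,\dots,x_m\in\mathbb R^{n_0}$ and targets $y\in\mathbb R^m$. With $\sigma$ the ReLU, let
$$h_0(x)=x,\qquad h_d(x)=\sigma(W_dh_{d-1}(x))\in\mathbb R^n\quad(d<D),\qquad f(x)=W_Dh_{D-1}(x)\in\mathbb R.$$
The parameters are $\theta=(W_1,\dots,W_D)\in\mathbb R^N$. We identify $f$ with its vector of training outputs and take $L=\|f-y\|^2/2$. The feature matrix $\Phi\in\mathbb R^{m\times n}$ has rows $h_{D-1}(x_j)^\top$, and the dead set is $\mathcal D=\{\Phi=0\}$. *He initialization* (He et al., 2015) draws independent centered Gaussian weights, with variance $2/n_0$ in the first layer and $2/n$ in the others.

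Homogeneity in each layer gives, almost everywhere,
$$W_d\cdot\nabla_{W_d}L=Tz,\qquad z:=f\cdot(f-y)/T. \tag{2}$$
The drift in (1) is locally bounded and $\theta\cdot\nabla_\theta L$ is bounded below. Hence (1) has a non-explosive solution, unique in law, with a density at positive times.

Constants $c,C>0$ may depend on the data, $D$, $T$ and other parameters declared fixed. They never depend on $n$ or $t$ unless indicated.

**Diffusive coordinates.** Let $\gamma_t$ be the centered Gaussian density with variance $r_d^2=r_d(0)^2+2Tt$ in layer $d$. Unless stated otherwise, $\gamma_0$ is He initialization and $n\ge n_0$. The last scale $r:=r_D$ will always be the smallest. Define
$$X_d=\frac{W_d}{r_d},\qquad \tau=\log\frac{r(t)}{r(0)},\qquad b=\prod_{d=1}^Dr_d,\qquad \kappa=\frac{b'}{b}=\sum_d\frac{r^2}{r_d^2}\in[1,D].$$
Primes denote derivatives in $\tau$, and $d\tau=Tr^{-2}dt$. Under $\gamma_t$ the rescaled weights $X$ are standard Gaussian, and we write $\gamma$ for their law.

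From now on $\nabla$ without a subscript is the gradient in $X$. We put $\Gamma(u)=r^2\|\nabla_\theta u\|^2$, so that $\|\nabla_{X_D}u\|^2\le\Gamma(u)\le\|\nabla u\|^2$.

**Layer radii.** Fix a training input $x\ne0$. Let $\hat h_d$ be the direction of $h_d(x)$, or a fixed unit vector if $h_d(x)=0$, and let $\xi_d=X_d\hat h_{d-1}$. For $d<D$, let $s_d=\|\sigma(\xi_d)\|$ and let $k_d$ count the positive entries of $\xi_d$. Set $s_D=|\xi_D|$ and $k_D=1$. Then
$$|f(x)|=\|x\|\,b\prod_{d=1}^Ds_d. \tag{3}$$
Under $\gamma$ the $\xi_d$ are independent standard Gaussians. Given $k_d$, the radius $s_d$ is distributed as the norm of a standard Gaussian in $\mathbb R^{k_d}$. Since $e^{-L/T}\le C|f(x)|^{-\zeta}$ uniformly in $0<\zeta<1$,
$$\mathbb E_\gamma\big[e^{-L/T};\,f(x)\ne0\big]\le C(1-\zeta)^{-D}b^{-\zeta}. \tag{4}$$

**A renormalized comparison measure.** The dead cone dominates the normalizing constant of the Gibbs distribution long before the dynamics finds it. We therefore choose the normalization ourselves. For a *height* $M>0$, let
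$$\rho=Me^{-L/T}\gamma_t,\qquad \operatorname{mass}_t(M)=\int\min\Big(\frac{dP_t}{d\theta},\rho\Big).$$

Let $O$ be an open set that is invariant under positive rescaling of each layer. Let $\chi(X)\in[0,1]$ be locally Lipschitz and supported in $O$, with $\mathbb E_\gamma\|\nabla\chi\|^2<\infty$. Let $M(\tau)$ be positive and $C^1$.

At a starting time $t_0$, replace the density of $\theta_{t_0}$ by its minimum with $\rho$. Let $p_t$ be the evolution of this subdensity under (1), killed on leaving $O$. Define
$$u=\min(p_t/\rho,1),\qquad A=\int\chi^2\Big(u-\frac{u^2}2\Big)\rho.$$
Then $A\le\int\chi^2u\rho$. So $A$ is a lower bound both for $\operatorname{mass}_t(M)$ and for the probability of remaining in $O$ during $[t_0,t]$.

**Lemma 1 (Truncated dissipation).** *In integrated form over any time interval,*
$$A'\ \ge\ \frac12\int\chi^2\,\Gamma(u)\,\rho\;-\;2\int\Gamma(\chi)\,\rho\;+\;\frac12\int\chi^2u^2\Big(\frac{M'}M-\kappa z\Big)\rho.$$

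*Proof.* See Appendix A.1. ∎

Both theorems come from this inequality. For survival we let $M$ grow like $b^m$, the rate that renormalizes the full-rank stratum. For death we let it grow slightly more slowly.

## 3 Wide ReLU networks

The inputs enter our bound through the largest probability that a random neuron's activations lie in a fixed hyperplane:
$$q=\max_{v\in\mathbb R^m\setminus\{0\}}\Pr\Big(\sum_jv_j\,\sigma(G\cdot x_j)=0\Big),\qquad G\sim\mathcal N(0,I_{n_0}).$$
The sum is linear in $G$ on each of finitely many cones, so the probability takes finitely many values. Taking $v$ to be a coordinate vector shows that $q\ge1/2$.

We have $q<1$ exactly when the functions $G\mapsto\sigma(G\cdot x_j)$ are linearly independent. This holds for nonzero, pairwise non-parallel inputs, since each function then has its own kink.

For linearly independent inputs $q=1/2$, as shown in the proof of Lemma 2. Also $q=1/2$ for the inputs $x=\pm1$ simulated by Portilheiro et al.

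**Theorem 1.** *Fix $D\ge2$, $T>0$, data with $q<1$, and a number $1<Q<1/q$. Run the unregularized dynamics from He initialization. For all large $n$:*

*(a) With probability at least $1-e^{-cn}$, the matrix $\Phi(\theta_t)$ has rank $m$ simultaneously for all $t\le\exp(Q^n)$. At each such time, $\|\theta_t\|^2\ge ct$ with probability at least $1-e^{-cn}$.*

*(b) For every $t$ with $n^C\le t\le\exp(Q^n)$,*
$$\big\|\operatorname{Law}(f_t)-\mathcal N(y,TI_m)\big\|_{\rm TV}\le n^{-c}.$$

*Proof.* See Appendix A.2. ∎

The theorem holds for all targets, including $y=0$, where the dead network minimizes the loss. The law in (b) is proportional to $e^{-\|f-y\|^2/2T}$. This is the naïve prediction that the width-three simulation rejects. At large width it is correct for a doubly exponential time.

**Comparison to effective regularization.** Most of this window lies beyond the time at which the Gibbs distribution dies. Retuning $\lambda$ does not repair the prediction, because a weight decay that keeps the network alive makes its weights too small.

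**Corollary 1.** *In the setting of Theorem 1, let $D\ge3$ and $3^{mn}\le t\le\exp(Q^n)$. Then $P_{\lambda,T}(f=0)\ge1-e^{-cn}$ for every $\lambda\le1/t$, whereas $P_t(f=0)\le e^{-cn}$. Moreover,*
$$\inf_{\lambda>0}\|P_t-P_{\lambda,T}\|_{\rm TV}\ge1-e^{-cn}.$$

*Proof.* The Gibbs distribution is the Gaussian with all $r_d^2=T/\lambda$, tilted by $e^{-L/T}$. The vectors $h_{D-2}(x_j)$ are nonnegative. So for a row $w$ of $W_{D-1}$, the events $\{w\cdot h_{D-2}(x_j)\le0\}$ are decreasing in $w$, and each has conditional probability at least $1/2$.

Decreasing events are positively correlated under a product measure (Harris, 1960), which gives $\gamma(\mathcal D)\ge2^{-mn}$. By (4) with $\zeta=3/4$,
$$P_{\lambda,T}(f\ne0)\le C\,2^{mn}\lambda^{3D/8}.$$
This is at most $C2^{-mn/8}$ when $\lambda\le2^{-mn}$.

For larger $\lambda$, integration by parts and (2) give $\lambda\mathbb E\|\theta\|^2\le NT+C$. Hence $P_{\lambda,T}(\|\theta\|^2\ge ct)\le CN(2/3)^{mn}$.

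The event $\{f\ne0,\ \|\theta\|^2\ge ct\}$ is thus exponentially unlikely under every $P_{\lambda,T}$. Its complement is exponentially unlikely under $P_t$, by Theorem 1(a) and because $\{f=0\}\setminus\mathcal D$ is a null set. ∎

In particular, a ReLU version of the diagonal bound $C_n/\sqrt{\log t}$ would need $C_n\ge q^{-n/2+o(n)}$.

## 4 Networks on a single input

We now show that Theorem 1 is sharp at every depth. Take $m=1$ and $x_1\ne0$, so that $q=1/2$. By homogeneity this case includes squared loss on any data lying on a ray, such as positive scalar inputs.

**Theorem 2.** *Let $m=1$, $x_1\neq0$, $D\ge2$ and $T>0$.*

*(a) For every width $n\ge1$ and every initial distribution, $P_t(f=0)\to1$ as $t\to\infty$.*

*(b) From He initialization and for all large $n$, we have $P_t(f=0)\ge1-e^{-cn}$ for every $t\ge\exp(n^82^n)$.*

*Proof.* See Appendix A.3. ∎

Part (a) says that the limits $t\to\infty$ and $\lambda\to0$ commute for the law of the training output. Theorems 1(a) and 2(b) together locate the transition. At time $t=\exp(Q^n)$, for fixed $Q>1$,
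$$\lim_{n\to\infty}P_t(f=0)=\begin{cases}0&\text{if }Q<2,\\ 1&\text{if }Q>2.\end{cases}$$
The threshold does not depend on the depth, the temperature or the target.

## 5 Discussion and related work

The closest work is Portilheiro et al. (2026). Heat death, the diffusive rescaling and the use of $\chi^2$ dissipation against a moving Gibbs distribution are theirs. Lemma 1 modifies their dissipation lemma by freeing the normalization and adding a truncation and a cutoff. Such devices, like the Gaussian weight, are classical in parabolic theory (Moser, 1964; Aronson, 1967). The decomposition (3) underlies the exact priors of Zavatone-Veth and Pehlevan (2021) and Noci et al. (2021). Our results leave the equilibrium theory intact, and limit the times at which it describes training.

Without a loss, the first death of a shallow network on one input is the time at which $n$ Brownian motions are all negative. Ben-Naim and Krapivsky (2010) predicted that its tail exponent is exponentially small in $n$, and Humbert and Raschel (2024) estimated the exponent rigorously. This is the loss-free form of the intuition in the introduction. Free Brownian motion leaves the orthant again, however, and is exponentially unlikely to be dead at any fixed time. On one input, our theorems show that the loss makes death typical without changing the leading order of $\log\log t$.

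Tsipory et al. (2026) control the tangent kernel along Langevin dynamics for smooth networks. Their argument uses a weight decay matched to the initialization, and the stationary law that this provides. Fornasier et al. (2025) treat non-normalizable Gibbs measures, and their guarantee for wide networks relies on a neighborhood of the initialization. Theorem 1 requires neither. Larsson (2026) derives a candidate low-temperature limit for analytic potentials, in which the dynamics descends to more singular strata. We give the time of one such descent as a function of width.

Our lower bound fixes the data as the width grows, and our upper bound covers only inputs on a ray. For several inputs we do not prove that the base $1/q$ is optimal, and we make no claim that death eventually occurs. It would also be interesting to know the time scale when the sample size is comparable to the width.

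## References

- D. G. Aronson. Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.* 73, 1967.
- E. Ben-Naim and P. L. Krapivsky. First-passage exponents of multiple random walks. arXiv:1009.0239, 2010.
- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
- M. Fornasier, L. Sun and R. Ward. Large-time analysis of the Langevin dynamics for energies fulfilling Polyak–Łojasiewicz conditions. arXiv:2510.24925, 2025.
- M. Fukushima, Y. Oshima and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter, 2011.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
- K. He, X. Zhang, S. Ren and J. Sun. Delving deep into rectifiers. *ICCV*, 2015.
- E. Humbert and K. Raschel. On the first hitting time of a high-dimensional orthant. arXiv:2411.17023, 2024.
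- M. Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840, 2026.
- J. Moser. A Harnack inequality for parabolic differential equations. *Comm. Pure Appl. Math.* 17, 1964.
- L. Noci, G. Bachmann, K. Roth, S. Nowozin and T. Hofmann. Precise characterization of the prior predictive distribution of deep ReLU networks. *NeurIPS*, 2021.
- V. Portilheiro, S. Liebana, A. Saxe and P. Orbanz. Renormalized entropy from symmetries: simplicity bias and neural heat death. arXiv:2611.27889, 2026.
- M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
- J. A. Zavatone-Veth and C. Pehlevan. Exact marginal prior distributions of finite Bayesian neural networks. *NeurIPS*, 2021.

## A Proofs

We use the Gaussian Poincaré inequality in the following form (Brascamp and Lieb, 1976). A Gaussian with covariance at most $\varsigma I$, possibly conditioned on a convex set, satisfies $\operatorname{Var}F\le\varsigma\,\mathbb E\|\nabla F\|^2$.

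### A.1 Truncated dissipation

*Proof of Lemma 1.* In this proof gradients are taken in $\theta$. Let $d\mu=e^{-L/T}d\theta$ and $\mathcal L=T\Delta-\nabla L\cdot\nabla$.

Since $L$ is locally Lipschitz, the killed process is the $\mu$-symmetric diffusion whose Dirichlet form is the closure of $T\int\|\nabla v\|^2d\mu$ on $C_c^\infty(O)$ (Fukushima et al., 2011). The function $v_t=p_te^{L/T}$ evolves by the associated self-adjoint semigroup. It starts in $L^2(\mu)$, because $v_{t_0}\le M\gamma_{t_0}$. It is therefore continuous in $L^2(\mu)$, and for $t>t_0$ it is $C^1$ in $L^2(\mu)$ and lies in the form domain.

Write $H=M\gamma_t$ and $g=v/H$, and let $\Theta(g)=u-u^2/2$. Then
$$\Theta_g=1-u,\qquad \Xi:=\Theta-g\Theta_g=u^2/2,\qquad A=\int\chi^2\Theta H\,d\mu.$$
Suppose first that $\chi$ has compact support. Then $\chi^2\Theta_g$ is an admissible test function, and
$$\frac{dA}{dt}=\int\partial_t(\chi^2)\,\Theta H\,d\mu-T\int\nabla(\chi^2\Theta_g)\cdot(H\nabla g+g\nabla H)\,d\mu+\int\chi^2\,\Xi\,\partial_tH\,d\mu.$$
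We use two identities:
$$g\nabla(\chi^2\Theta_g)=\Theta\nabla\chi^2-\nabla(\chi^2\Xi),\qquad H\,\partial_t(\chi^2)=T\,\nabla H\cdot\nabla\chi^2.$$
The first follows from $\nabla\Xi=-g\nabla\Theta_g$. The second holds because $\chi$ depends only on $X$, and $\dot r_d/r_d=T/r_d^2$.

The terms containing $\Theta$ cancel. After integrating the term with $\nabla(\chi^2\Xi)$ by parts, we are left with
$$\frac{dA}{dt}=T\int\big(\chi^2\|\nabla u\|^2-2\chi(1-u)\nabla\chi\cdot\nabla u\big)\rho+\frac12\int\chi^2u^2\,(\partial_t-\mathcal L)H\,d\mu.$$
Since $\partial_t\gamma_t=T\Delta\gamma_t$, equation (2) gives
$$(\partial_t-\mathcal L)H=\Big(\frac{\dot M}M-Tz\sum_dr_d^{-2}\Big)H.$$
Bound the cross term by $\frac12\chi^2\|\nabla u\|^2+2\|\nabla\chi\|^2$ and multiply by $dt/d\tau=r^2/T$. This gives the claim.

For general $\chi$, multiply it by compactly supported 1-Lipschitz functions of $X$ that increase to one. Pass to the limit in the integrated inequality, using monotone convergence for the $\Gamma(u)$ term and dominated convergence for the others. This also shows that $\int\chi^2\Gamma(u)\rho$ is finite at almost every time. ∎

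### A.2 Survival of wide networks

Let $K=(2/n)^{D-1}\Phi(X)\Phi(X)^\top$ be the normalized feature kernel, computed with the rescaled weights. The proof needs one static estimate.

**Lemma 2 (Kernel lower tail).** *For each fixed $q_1\in(q,1)$ there is $\epsilon>0$ such that, for all large $n$,*
$$\gamma\big(2\epsilon I\preceq K\preceq\epsilon^{-1}I\big)\ge1-q_1^n,$$
*and $\chi=\min\{1,(\lambda_{\min}(K)/\epsilon-1)_+\}$ satisfies $\mathbb E_\gamma\|\nabla\chi\|^2\le q_1^n$.*

We deduce the theorem and then prove the lemma.

*Proof of Theorem 1.* Fix $q_1\in(q,1/Q)$. Take $\chi$ from Lemma 2, $O=\{\operatorname{rank}\Phi=m\}$ and $t_0=0$.

**Choice of height.** Let $a=X_D^\top$. Given the hidden weights, $f=b\,\Phi(X)a$ has law $\mathcal N(0,S^2K)$ under $\gamma$, where
$$S=(n/2)^{(D-1)/2}\,b=r_1e^{(D-1)\tau}\ge ce^\tau.$$
Take $M=S^me^{\Lambda(\tau)}$, with $\Lambda$ chosen below, so that $M'/M=m\kappa+\Lambda'$.

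On $\{K\succeq\epsilon I\}$ the conditional density of $f$ is at most $CS^{-m}$. Hence, for any function $F\ge0$ of the hidden weights that vanishes off this set, and any $\varphi\ge0$,
$$\int F\,\varphi(f)\,\rho\le Ce^{\Lambda}\,\mathbb E_\gamma F\int_{\mathbb R^m}\varphi(f)\,e^{-\|f-y\|^2/2T}df. \tag{5}$$

**The last term of Lemma 1.** Let $\alpha$ be the projection of $a$ onto the row space of $\Phi$. Where $\chi>0$,
$$\operatorname{div}_a\alpha=m,\qquad \alpha\cdot\nabla_aL=Tz,\qquad \|\alpha\|^2=S^{-2}f^\top K^{-1}f.$$
The cutoff $\chi$ does not depend on $a$, so integration by parts in $a$ gives
$$\int\chi^2(z-m)u^2\rho=\int\chi^2\big(2u\,\alpha\cdot\nabla_au-\|\alpha\|^2u^2\big)\rho.$$
Put $\mathcal E=\int\chi^2\Gamma(u)\rho$. Choose $C_1$ so that $2D^2\|\alpha\|^2\le C_1e^{-2\tau}\|f\|^2$ wherever $\chi>0$. Young's inequality yields
$$\kappa\int\chi^2(z-m)u^2\rho\le\frac12\mathcal E+C_1e^{-2\tau}\int\chi^2\|f\|^2u^2\rho.$$

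Now let $\Lambda$ solve $\Lambda'=8TC_1e^{-2\tau}\Lambda$ with $\Lambda(0)=\Lambda_0\ge1$. Then $\Lambda_0\le\Lambda\le C\Lambda_0$ at all times. Lemma 1 and $u\le1$ give
$$A'\ge\frac14\mathcal E-2\int\Gamma(\chi)\rho-\frac{C_1}2e^{-2\tau}\int\chi^2\big(\|f\|^2-8T\Lambda\big)_+\rho.$$
We have $(\|f\|^2-8T\Lambda)_+\le4Te^{\|f\|^2/4T-2\Lambda}$. Applying (5) to both integrals,
$$A'\ge\frac14\mathcal E-Ce^{C\Lambda_0}q_1^n-Ce^{-2\tau-\Lambda_0}.$$

**The initial value.** At time zero, $(u-u^2/2)\rho\ge(1-e^{L/T}/M)_+\gamma_0$ on $O$, and $M\ge ce^{\Lambda_0}$. On $\{K\preceq\epsilon^{-1}I\}$ the output is conditionally Gaussian with bounded covariance, so $L>T\Lambda_0/2$ has conditional probability at most $Ce^{-c\Lambda_0}$. Thus $1-A(0)\le q_1^n+Ce^{-c\Lambda_0}$. Integrating in time,
$$1-A(\tau)+\frac14\int_0^\tau\mathcal E\ \le\ Ce^{-c\Lambda_0}+C(1+\tau)\,e^{C\Lambda_0}q_1^n. \tag{6}$$

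**Part (a).** For $t\le\exp(Q^n)$ and large $n$, we have $\tau=\frac12\log(1+nTt)\le Q^n$. Take $\Lambda_0$ to be a small constant times $n$. Since $Qq_1<1$, the right side of (6) is at most $e^{-cn}$. This bounds the probability of leaving $O$ by time $t$.

It also bounds the probability that $\chi(X_t)=0$. If $\chi(X_t)>0$ then $K\succeq\epsilon I$, which forces $\|X_t\|\ge c$. Hence $\|\theta_t\|^2\ge cr^2\ge ct$.

**Part (b).** Take $\Lambda_0=\log n$. Then $e^\Lambda\le n^C$, and the right side of (6) is at most $n^{-c}$.

The interval $[t-t^{-1/2},t]$ has $\tau$-length at least $ct^{-3/2}$. It therefore contains a time $t_1$ with $\mathcal E\le Ct^{3/2}$. At that time $S^2\ge r_1^2e^{2\tau}\ge ct^2$.

Work at time $t_1$. Condition $\rho$ on $a-\alpha$ and on hidden weights with $\chi>0$, and let $\bar u$ be the conditional mean of $u$. The conditional law of $\alpha$ is Gaussian with covariance at most $T/(\epsilon S^2)$. By Poincaré, Cauchy–Schwarz and (5),
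$$\int\chi^2|u-\bar u|\,\rho\le\big(Ce^\Lambda S^{-2}\mathcal E\big)^{1/2}\le n^Ct^{-1/4}.$$
The measure $\chi^2u\rho$ lies below $P_{t_1}$ and has mass at least $1-n^{-c}$. So $P_{t_1}$ is within $n^{-c}+n^Ct^{-1/4}$ of $\chi^2\bar u\rho$ in $L^1$.

Under the latter measure, the conditional density of $f$ is proportional to
$$\exp\big(-\|f-y\|^2/2T-f^\top K^{-1}f/2S^2\big).$$
This is within $CS^{-2}$ of $\mathcal N(y,TI_m)$ in total variation.

It remains to pass from $t_1$ to $t$. Put $\Delta t=t-t_1\le t^{-1/2}$. The Markov property gives $\|P_t-P_{t_1}\|_{\rm TV}\le\|P_{\Delta t}-P_0\|_{\rm TV}$. By Girsanov's theorem,
$$\mathrm{KL}(\gamma_{\Delta t}\,\|\,P_{\Delta t})\le\frac1{4T}\int_0^{\Delta t}\mathbb E_{\gamma_s}\|\nabla_\theta L\|^2ds\le n^C\Delta t.$$
Also $\mathrm{KL}(\gamma_{\Delta t}\|\gamma_0)\le n^C\Delta t$, and $P_0=\gamma_0$. Pinsker's inequality gives $\|P_t-P_{t_1}\|_{\rm TV}\le n^Ct^{-1/4}$. All errors are at most $n^{-c}$ once $t$ exceeds a large power of $n$. ∎

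*Proof of Lemma 2.* Let $K_0$ be the Gram matrix of the inputs. Let $K_d$ be $(2/n)^d$ times the Gram matrix of the layer-$d$ features computed with $X$, so that $K=K_{D-1}$. Conditionally on the earlier layers,
$$K_d=\frac2n\sum_{i=1}^n\sigma(Z_i)\sigma(Z_i)^\top,\qquad Z_i\sim\mathcal N(0,K_{d-1})\text{ independent}.$$
Fix $q<q_3<q_2<q_1$. Suppose $K_{d-1}\in\mathcal C$, where $\mathcal C$ is either $\{K_0\}$ or a fixed compact set of positive definite matrices. We claim that, with conditional probability at least $1-Cq_2^n$, the matrix $K_d$ lies in another fixed compact set of positive definite matrices.

For every unit vector $v$ we have $\Pr(v\cdot\sigma(Z)=0)\le q$. For covariance $K_0$ this is the definition of $q$. For a positive definite covariance, choose a coordinate with $v_j\ne0$. Given the other coordinates of $Z$, at most one positive value of the $j$th makes the sum vanish. So the probability is at most $1/2$.

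By compactness and Fatou's lemma, there is $\eta>0$ such that $\Pr(|v\cdot\sigma(Z)|\le\eta)\le q_3$ for all unit $v$ and all covariances in $\mathcal C$. For fixed $v$, the probability that fewer than $\eta_1n$ indices satisfy $|v\cdot\sigma(Z_i)|>\eta$ is at most
$$\binom n{\lceil\eta_1n\rceil}q_3^{\,n-\lceil\eta_1n\rceil}\le q_2^n,$$
if $\eta_1$ is a small constant and $n$ is large. Outside this event, $v^\top K_dv\ge2\eta_1\eta^2$.

A chi-square tail bound gives a constant $C_2$ with $\operatorname{tr}K_d\le C_2$, except with probability $4^{-n}$. Take a union bound over a net of the unit sphere of mesh $\eta_1\eta^2/2C_2$, whose size does not depend on $n$. This gives $\eta_1\eta^2I\preceq K_d\preceq C_2I$ and proves the claim.

Induction over layers gives the first assertion, with failure probability $Cq_2^n$. Finally, $\nabla\chi=0$ almost everywhere outside the failure event, and $\|\nabla\chi\|\le C\|X\|^{2D-3}$. Each fixed moment of $\|X\|$ is polynomial in $n$. Hölder's inequality with a large fixed exponent gives the second assertion. ∎

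### A.3 Death on a single input

Here $m=1$ and $n\ge1$ is arbitrary. Two estimates are needed. Both concern functions $0\le u\le1$ with $\int\|\nabla u\|^2\rho<\infty$, and hold for all scales $r_d$ and heights $M$.

**Lemma 3 (Virial inequality).** *Let $j\in\{1,\dots,n\}$ and $0<\zeta<j+1$, with any $\zeta>0$ allowed if $j=n$. For $0<\delta\le1$,*
$$\kappa\int_{\mathcal D^c}(z-j)u^2\rho\le\frac14\int\|\nabla u\|^2\rho+4D^2\delta\int u^2\rho+C_{j,\zeta}\,\delta^{-D\zeta/2}Mb^{-\zeta}.$$

**Lemma 4 (Spectral gap to the dead set).**
$$\int u^2\rho\le Cn^62^n\Big(\int\|\nabla u\|^2\rho+\int_{\mathcal D}u^2\rho\Big).$$

*Proof of Theorem 2.* Let $\delta=c_0n^{-6}2^{-n}$. Choose the constant $c_0<1$ so that $5D^2\delta$ times the factor $Cn^62^n$ in Lemma 4 is at most $1/4$.

**Lowering the height.** Suppose $r_d^2\le2r^2$ for all $d$ at a time $t_0$, and hence at all later times. Write $b_0=b(t_0)$. Let $j<\zeta$ be as in Lemma 3, and let $M_0>0$ and $0<\eta<1$. We claim that for all $t\ge t_0$,
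$$\operatorname{mass}_t\Big(\frac{M_0}\eta\Big(\frac b{b_0}\Big)^{j-\delta}\Big)\ \ge\ \operatorname{mass}_{t_0}(M_0)-\eta-C_{j,\zeta}\,\delta^{-D\zeta/2}\,\frac{M_0}\eta\,b_0^{-\zeta}. \tag{7}$$

Apply Lemma 1 with $O=\mathbb R^N$, $\chi=1$, and $M$ the height on the left of (7). Since $u-u^2/2\ge(1-\eta)\min(u,\eta)$, the initial value of $A$ is at least $\operatorname{mass}_{t_0}(M_0)-\eta$.

We have $\Gamma(u)\ge\frac12\|\nabla u\|^2$ and $M'/M=\kappa(j-\delta)$, while $z=0$ on $\mathcal D$. With Lemma 3, this gives
$$2A'\ge\frac14\int\|\nabla u\|^2\rho+\int_{\mathcal D}u^2\rho-5D^2\delta\int u^2\rho-C_{j,\zeta}\,\delta^{-D\zeta/2}Mb^{-\zeta}.$$
By Lemma 4, the first three terms have a nonnegative sum. The last decays exponentially in $\tau$ at rate at least $\zeta-j$. Integrating proves (7).

We also record a consequence of (4) with $\zeta=1-\delta/2$. For any $M_1>0$,
$$P_t(f\ne0)\le1-\operatorname{mass}_t(M_1b^{1-\delta})+C\delta^{-D}M_1b^{-\delta/2}. \tag{8}$$

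**Part (a).** Fix $n$ and $\eta$. After running the process for unit time, we may assume that the initial law has a density. This density dominates a bounded, compactly supported function of mass at least $1-\eta$.

Choose the reference Gaussian with all $r_d(0)=R\ge1$. Then $\operatorname{mass}_0(C_*R^N)\ge1-\eta$, where $C_*$ depends on $n$ and on that function but not on $R$.

Apply (7) with $j=n$ and $\zeta=N+n$. Since $b_0=R^D$, the last term is at most $\eta$ for large $R$. Fix such an $R$. We have shown, for $j=n$, that there is a number $M_j$ with
$$\operatorname{mass}_t(M_jb^{j-\delta})\ge1-(3+2(n-j))\eta\quad\text{for all large }t.$$

If this holds for $j+1$, then it holds for $j$. Indeed, apply (7) at a late time $t_0$, with $M_0=M_{j+1}b_0^{j+1-\delta}$ and $\zeta=j+1-\delta/2$. The last term is $O(b_0^{-\delta/2})$, so it is eventually at most $\eta$.

Descending to $j=1$ and using (8), we get $\limsup_tP_t(f\ne0)\le(2n+1)\eta$. Let $\eta\to0$.

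**Part (b).** Return to the He reference, and let $t_0=e^{C_0n}$. Use (6) with $q_1=3/4$ and $\Lambda_0$ a small constant times $n$. For large $n$ it gives
$$\operatorname{mass}_{t_0}(e^{C_3n}b_0)\ge1-e^{-cn},$$
where $C_3$ does not depend on $C_0$.

Apply (7) with $j=1$, $\zeta=3/2$ and $\eta=e^{-n}$. Its last term is at most $e^{C_4n}b_0^{-1/2}$, with $C_4$ again independent of $C_0$. Since $b\ge(2Tt)^{D/2}$, this is at most $e^{-n}$ when $C_0$ is large.

Therefore $\operatorname{mass}_t(e^{Cn}b^{1-\delta})\ge1-e^{-cn}$ for all $t\ge t_0$, and (8) gives
$$P_t(f\ne0)\le e^{-cn}+e^{Cn}b^{-\delta/2}.$$
For $t\ge\exp(n^82^n)$ we have $\delta\log b\ge cn^2$, which completes the proof. ∎

We now prove the two lemmas. In the first, we rescale the output through whichever layer does so most cheaply.

*Proof of Lemma 3.* Work on the part of $\mathcal D^c$ where no entry of any $\xi_d$ vanishes. It is open and has full measure in $\mathcal D^c$. For $d<D$, let $V_d$ generate the flow
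$$X_d\mapsto X_d+(e^v-1)\,\sigma(\xi_d)\hat h_{d-1}^\top,\qquad v\in\mathbb R.$$
Define $V_D$ in the same way, with $\xi_D$ in place of $\sigma(\xi_d)$.

This flow preserves the set, the directions $\hat h$, all sign patterns and the other radii. It multiplies $s_d$ and $f$ by $e^v$, and Lebesgue measure by $e^{k_dv}$. The fields $V_d$ are mutually orthogonal, with $\|V_d\|=s_d$ and $V_d\log\rho=-z-s_d^2$.

Let $J=\{d:k_d\le j\}$. This set contains $D$ and is invariant under the flows. Put $s_*=\min_{d\in J}s_d$ and
$$w_d=\frac{\mathbf 1_{d\in J}\,s_d^{-2}}{\sum_{l\in J}s_l^{-2}}.$$
Then $V_dw_d=-2w_d(1-w_d)\le0$, and $\|\sum_dw_dV_d\|^2=(\sum_{l\in J}s_l^{-2})^{-1}\le s_*^2$.

The change of variables along the flow gives $\int(V_dF+k_dF)\,dX=0$ for $F=w_du^2\rho$. Summing over $d$ and dropping nonpositive terms,
$$\kappa\int_{\mathcal D^c}(z-j)u^2\rho\le2D\int_{\mathcal D^c}s_*u\|\nabla u\|\rho\le\frac14\int\|\nabla u\|^2\rho+4D^2\int_{\mathcal D^c}s_*^2u^2\rho.$$

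The region $s_*^2\le\delta$ gives the second term in the lemma. On the rest, use $u\le1$, $s_*\le s_D$ and $e^{-L/T}\le C_\zeta|f|^{-\zeta}$. By (3), its contribution is at most
$$C_\zeta\,\delta^{-D\zeta/2}Mb^{-\zeta}\;\mathbb E_\gamma\Big[s_D^2\prod_{d\notin J}s_d^{-\zeta}\Big].$$
Given the $k_d$, the radii in the product are independent norms of Gaussians in dimension at least $j+1>\zeta$. So the expectation is bounded in terms of $j$, $\zeta$ and $D$. If $j=n$, the product is empty. ∎

*Proof of Lemma 4.* Condition on the first $D-2$ layers, and on the components of the rows of $X_{D-1}$ orthogonal to $\hat h_{D-2}$. If $h_{D-2}=0$, the network is dead and there is nothing to prove.

Otherwise the remaining variables are $\xi=\xi_{D-1}$ and $a=X_D^\top$. Their measure is proportional to
$$d\nu=\phi(\beta\,a\cdot\xi_+)\,\gamma(d\xi)\gamma(da),\qquad \phi(f)=e^{-(f-y)^2/2T},$$
for some $\beta>0$, where $\xi_+=\sigma(\xi)$. Write $s=\|\xi_+\|$ and $\omega=\xi_+/s$, and let $k$ be the number of positive entries of $\xi$. It suffices to show, uniformly in $\beta$, that
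$$\int u^2d\nu\le Cn^62^n\mathcal F,\qquad \mathcal F:=\int\|\nabla u\|^2d\nu+\int_{s=0}u^2d\nu.$$
By density we may take $u$ smooth and compactly supported.

**Averaging over the readout.** The $\xi$-marginal of $\nu$ is
$$(1+\beta^2s^2/T)^{-1/2}\exp\Big(-\frac{y^2}{2(T+\beta^2s^2)}\Big)\gamma(d\xi).$$
Up to constant factors, this equals $d\bar\nu=(1+\beta s)^{-1}\gamma(d\xi)$.

For $s>0$, the conditional law of $a$ is that of
$$G+\Big(\frac{\beta sy}{T+\beta^2s^2}+\big((1+\beta^2s^2/T)^{-1/2}-1\big)\,\omega\cdot G\Big)\omega,\qquad G\sim\mathcal N(0,I_n).$$
The two scalar coefficients, and their images under $s\partial_s$, are bounded uniformly in $\beta$. So the derivative of this expression in $\xi$ has operator norm at most $C(1+\|G\|)/s$.

Let $\bar u(\xi)=\mathbb E_\nu[u\mid\xi]$. The conditional Poincaré inequality gives the first bound below. The chain rule and Cauchy–Schwarz give the second:
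$$\int(u-\bar u)^2d\nu\le\mathcal F,\qquad \int_{s>0}\min(1,s^2)\|\nabla\bar u\|^2d\bar\nu\le Cn\mathcal F. \tag{9}$$
It remains to bound $\int_{s>0}\bar u^2d\bar\nu$, which we do region by region.

**One active neuron.** Fix $a$, an index $i$, and negative values of all other coordinates of $\xi$. The weight of $v=\xi_i$ is $\varpi(v)=\phi(\beta a_iv_+)e^{-v^2/2}$.

Since $\phi\le1$ is unimodal, $\phi(\vartheta f)\ge\phi(0)\phi(f)$ for $0\le\vartheta\le1$. Hence $\varpi(v)\le C\varpi(\tilde v)$ whenever $-1\le\tilde v\le v\le1$. For $0<v\le1$ we also have
$$u(v)^2\le2\int_{-1}^0u^2+4\int_{-1}^v(\partial_iu)^2.$$
Multiply by $\varpi(v)$, integrate over all variables, and sum over $i$. With Jensen's inequality, this gives
$$I_1:=\int_{k=1,\,s\le1}\bar u^2d\bar\nu\le Cn\mathcal F.$$

**Small radius.** Let $\epsilon=1/(8n)$ and $I=\int_{0<s\le\epsilon}\bar u^2d\bar\nu$. We use a vector field that switches neurons off at fixed radius:
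$$Y_i=\|\omega\|_1(\xi_i)_+-s\min\{1,(1+\xi_i)_+\}.$$
It is locally Lipschitz on $\{s>0\}$, including across the coordinate hyperplanes. Direct calculation gives $Y\cdot\nabla s=0$ and $\|Y\|^2\le ns^2$.

In $\operatorname{div}Y-\xi\cdot Y$, the positive coordinates contribute $(k-1)\|\omega\|_1\ge k-1$ in total. Each negative coordinate contributes at least $-2s$.

Since $Y$ is tangent to the level sets of $s$, neither the weight $(1+\beta s)^{-1}$ nor the restriction to $0<s\le\epsilon$ affects integration by parts. Therefore
$$\int_{0<s\le\epsilon}(k-1-2ns)\,\bar u^2d\bar\nu\le2\int_{0<s\le\epsilon}|\bar u|\,\|Y\|\,\|\nabla\bar u\|\,d\bar\nu\le\frac I4+Cn^2\mathcal F,$$
using (9). The left side is at least $I-I_1-I/4$. Hence $I\le Cn^2\mathcal F$.

**Moderate radius.** Let $R^2=4n+2$. Put $F=\psi(s)\bar u$, where $\psi$ rises linearly from $0$ at $\epsilon/2$ to $1$ at $\epsilon$ and is constant elsewhere.

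The set $\{s\le R\}$ is convex and contains the negative orthant, on which $F=0$. Under the Gaussian conditioned on this set, Cauchy–Schwarz gives $(\mathbb EF)^2\le(1-2^{-n})\mathbb EF^2$. The Poincaré inequality then yields
$$\int_{s\le R}F^2d\gamma\le2^n\int_{s\le R}\|\nabla F\|^2d\gamma.$$
On $[\epsilon/2,R]$ the weight $(1+\beta s)^{-1}$ varies by a factor of at most $2R/\epsilon$. Together with (9) and the bound on $I$,
$$\int_{\epsilon\le s\le R}\bar u^2d\bar\nu\le C2^nR\,\epsilon^{-3}(n\mathcal F+I)\le Cn^62^n\mathcal F.$$

**Large radius.** The field $\xi_+$ is tangent to the boundary of every orthant, and its divergence with respect to $\bar\nu$ is at most $n-s^2$. Integrating by parts on $\{s>0\}$,
$$\int(s^2-n)\bar u^2d\bar\nu\le2\int s|\bar u|\|\nabla\bar u\|\,d\bar\nu\le\frac12\int(1+s^2)\bar u^2d\bar\nu+2\int\min(1,s^2)\|\nabla\bar u\|^2d\bar\nu.$$
By (9), it follows that $\int s^2\bar u^2d\bar\nu\le(2n+1)\int_{s>0}\bar u^2d\bar\nu+Cn\mathcal F$. Hence
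$$\int_{s>R}\bar u^2d\bar\nu\le\frac12\int_{s>0}\bar u^2d\bar\nu+C\mathcal F.$$

Adding the small, moderate and large regions gives $\int_{s>0}\bar u^2d\bar\nu\le Cn^62^n\mathcal F$. The first bound in (9) completes the proof. ∎
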